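\documentclass[11pt]{article}
\usepackage{fullpage,times}
\usepackage{amsthm,amsfonts,amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\renewcommand{\epsilon}{\varepsilon}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\bloss}{\boldsymbol{\ell}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\inner}[1]{\langle#1\rangle}
\newcommand{\secref}[1]{Sec.~\ref{#1}}
\renewcommand{\eqref}[1]{Eq.~(\ref{#1})}
\newcommand{\lemref}[1]{Lemma~\ref{#1}}
\newcommand{\thmref}[1]{Thm.~\ref{#1}}

\title{\bf Expert Regret Scaling with the Distance to a Hidden Subspace}
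\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much an online learner can gain when the loss sequences of its
$N$ experts are merely close to an unknown $d$-dimensional subspace. If each
sequence is within root-mean-square distance $\epsilon$ of the subspace, and
$T\ge\log_2^2N$, the minimax regret is
$\sqrt{T\min\{\log N,\;d\log(2d)+\epsilon^2d\log N\}}$ up to universal
constants. Compared with the stochastic case, an adversary thus magnifies the
approximation error by a factor of order exactly $\sqrt d$. For entrywise
approximation the same rate holds up to a factor $(\log\log N)^{3/2}$, which
gives the correct form of a bound sought by Hazan, Koren, Livni and Mansour
(2016). Our learner knows neither $d$ nor $\epsilon$. It builds rough estimates
of the losses from fewer than $2d$ ``anchor'' pairs of experts, selected online,
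and pays the $\log N$ factor only on the deviations from these estimates.
\end{abstract}

\section{Introduction}

A recurring question in online learning is which regularities of the losses can
be turned into smaller regret, without being described to the learner in
advance. Examples include losses of small magnitude or variation
\cite{cms07,sl14}, experts that behave identically for long periods
\cite{gcgm13}, and experts that fall into a few clusters \cite{cm17}. This paper
concerns the regularity behind latent factor models: the experts are numerous,
but their losses are \emph{approximately} explained by a few hidden factors.

When the explanation is exact, so that the $N\times T$ loss matrix has rank $d$,
Hazan et al.\ \cite{hklm16} replace the usual $\sqrt{T\log N}$ regret by
$\Ocal(d\sqrt T)$. Koren and Livni \cite{kl17} improve this to $\sqrt{dT}$, up
to logarithmic factors. The effect of an approximation error is much less clear.
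If the matrix is entrywise $\epsilon$-close to rank $d$ and the losses are
i.i.d., then following the leader has regret
\begin{equation}\label{eq:conj}
\Ocal\left(\sqrt{dT}+\epsilon\sqrt{T\log N}\right),
\end{equation}
and \cite[Open Problem~3]{hklm16} asks for such a guarantee against an
adversary. The adversarial bound of \cite{cm17} is exponential in $d$. The
difficulty is that the learner cannot tell whether a disagreement between two
experts is noise or the first sign of a new factor.

We study this problem under a weaker assumption than entrywise closeness.
Suppose that each expert follows a rank-$d$ model with values in $[-1,1]$,
except on $k$ rounds which differ from one expert to another. The entrywise
error can then be of order one, although each expert is fitted with
root-mean-square error at most $2\sqrt{k/T}$. We therefore only ask that every
expert be within root-mean-square distance $\epsilon$ of a common
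$d$-dimensional subspace. Our main result is that for $T\ge\log_2^2N$, the
minimax regret under this assumption is
\begin{equation}\label{eq:rate}
\Theta\left(\min\left\{\sqrt{T\log N},\;
\sqrt{dT\log(2d)}+\epsilon\sqrt{dT\log N}\right\}\right),
\end{equation}
with universal constants. The upper bound applies in particular to entrywise
approximation, where we show that it is tight up to a factor
$(\log\log N)^{3/2}$. Hence the adversarial version of \eqref{eq:conj} has
$\epsilon\sqrt d$ in place of $\epsilon$. We also treat approximation errors
that decay as $d^{-\alpha}$, and find two thresholds. Such decay is of no use
for $\alpha\le1/2$, and it removes all powers of $\log N$ from the regret for
$\alpha\ge1$.

Our approach comes from the work of Cesa-Bianchi and Shamir \cite{cs18} on
bandits. They show that a learner who is given rough estimates of the losses can
subtract them, discard the arms which they rule out, and pay only for the
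effective range that remains. They also propose using the loss of some arm as an
anchor for the subtraction. In our problem no estimates or anchors are supplied,
and the work lies in producing them from the observed losses. Anchors are
themselves noisy, and each new one gives the adversary a fresh error budget to
spend. The main step of the paper is a selection rule that never needs $2d$ of
them, whatever the values of $\epsilon$, $N$ and $T$. This is what gives the
factor $\sqrt d$ with no logarithmic loss.

After fixing notation in \secref{sec:setting}, we explain in
\secref{sec:rough} how rough estimates yield regret bounds. In
\secref{sec:lowrank} we construct the estimates, and state the resulting upper
bound and the matching lower bound. The proofs are collected in the appendices.

\section{Setting and notation}\label{sec:setting}

There are $N\ge2$ experts and $T$ rounds. The adversary fixes a matrix
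$L\in[-1,1]^{N\times T}$, with entries $\ell_t(i)$, columns
$\bloss_t\in\reals^N$ and rows $L_i\in\reals^T$. In round $t$ the learner picks
a distribution $p_t$ over the experts, pays $\inner{p_t,\bloss_t}$, and observes
$\bloss_t$. The regret against expert $i$ is
\[
\sum_{t=1}^T\inner{p_t,\bloss_t}-\sum_{t=1}^T\ell_t(i)~,
\]
and the regret is the maximum of this quantity over $i$. Our learners are
deterministic, so their guarantees also hold against adaptive adversaries. Our
lower bounds hold for the expected regret of randomized learners.

For $d\ge1$, the (Kolmogorov) \emph{width} of $L$ is
\[
\epsilon_d(L)=\min_{U}\;\max_{i=1,\dots,N}\;\min_{\by\in U}
\frac{\norm{L_i-\by}}{\sqrt T}~,
\]
where $U$ ranges over subspaces of $\reals^T$ of dimension at most $d$, and
$\norm{\cdot}$ is the Euclidean norm. Note that $\epsilon_d(L)\le1$. For given
$N$ and $T$, let $R_2(d,\epsilon)$ be the minimax regret over matrices with
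$\epsilon_d(L)\le\epsilon$. Let $R_\infty(d,\epsilon)$ be the minimax regret
over matrices that are within $\epsilon$, in every entry, of a matrix of rank at
most $d$. The second class is contained in the first, so $R_\infty\le R_2$.

Throughout, $n=\lfloor\log_2N\rfloor$, and other logarithms are natural unless a
base is shown. We write $\by_{1:t}$ for the first $t$ coordinates of $\by$,
$\norm{\cdot}_F$ for the Frobenius norm, and $c,C$ for positive universal
constants whose values may vary.

\section{Rough estimates of an expert's losses}\label{sec:rough}

An \emph{estimator} is a rule which outputs, at the end of each round $t$, a
number $m_t\in[-1,1]$ computed from $\bloss_1,\dots,\bloss_t$. Suppose that
$\sum_t(\ell_t(i)-m_t)^2\le V$ for the best expert $i$. Subtracting $m_t$ from
all losses leaves the regret unchanged, and a second-order algorithm
\cite{cms07} then has regret $\Ocal(\sqrt{V\log N}+\log N)$. Thus $\sqrt{V/T}$
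plays the role of the effective range in \cite{cs18}.

No single estimator can be close to every expert, so we use many. A \emph{pool}
is a finite family of estimators $(m^\omega)_{\omega\in\Omega}$. On a given
matrix, the pool \emph{$(V,H)$-covers} expert $i$ if
\[
\sum_{t=1}^T\big(\ell_t(i)-m_t^\omega\big)^2\le V
\]
for at least a fraction $e^{-H}$ of the indices $\omega\in\Omega$. A more
accurate pool will have a larger $H$. To avoid paying $\sqrt{HT}$ for it, we use
the estimates of each pool to reduce the effective range of the next.

\begin{theorem}\label{thm:reduc}
Fix $K\ge0$, pools $\Omega_1,\dots,\Omega_K$, and positive numbers $V_k,H_k$ for
$k=1,\dots,K$. Set $V_0=T$, $V_{K+1}=0$, $H_{K+1}=\log N$ and
$\bar H_k=H_1+\dots+H_k$. There is a learner whose regret is at most
\begin{equation}\label{eq:reduc}
\sum_{k=1}^{K+1}\left(3\sqrt{\bar H_k\,(V_{k-1}+V_k)}+4\bar H_k\right)
\end{equation}
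against every expert that is $(V_k,H_k)$-covered by $\Omega_k$ for all
$k=1,\dots,K$.
\end{theorem}

The learner keeps a joint distribution over tuples consisting of one estimator
from each pool and one expert, and plays the marginal of the expert. The proof
combines online chaining \cite{gg15} with the second-order correction of
\cite{cms07,sl14}. It does not require the estimates to be the losses of any
playable strategy.

\section{Approximately low-rank losses}\label{sec:lowrank}

Fix $d\ge1$ and $\lambda>0$, where $\lambda$ is meant to be an upper bound on
$T\epsilon_d(L)^2$, and let
\[
h=\log\big(16d\,(1+4T/\lambda)\big),\qquad\sigma=\sqrt{4+\lambda/h}~.
\]
Our pool contains one estimator for each pair of strings
$z\in\{1,\dots,16d\}^{2d}$ and $g\in\{-1,1\}^T$. The strings should be thought
of as guesses about the expert that the estimator is trying to follow.

The estimator maintains a set $A$ of ``good'' experts, initially all of them,
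and a list $S$ of anchors, initially empty. An \emph{anchor} is the difference
$L_i-L_j$ of two rows. It is stored as the pair $(i,j)$, so its entries become
known as the game proceeds. For $\by\in\reals^T$, define
\[
G_{t,S}=\lambda I+\sum_{\ba\in S}\ba_{1:t}\ba_{1:t}^\top~,\qquad
Q_{t,S}(\by)=\by_{1:t}^\top G_{t,S}^{-1}\,\by_{1:t}~.
\]
The quantity $Q_{t,S}(\by)$ measures how poorly $\by_{1:t}$ is fitted by ridge
regression on the anchors. After seeing $\bloss_t$, the estimator performs the
following steps, breaking ties by a fixed rule.
\begin{enumerate}
\item While $\max_{i,j\in A}Q_{t,S}(L_i-L_j)>64$:
\begin{enumerate}
\item Let $\ba=L_i-L_j$ attain the maximum, and let
$\bc=G_{t,S}^{-1}\ba_{1:t}/Q_{t,S}(\ba)$, padded with zeros to length $T$.
\item Give each $i'\in A$ the score $\inner{L_{i'},\bc}$. Partition the closed
unit interval that starts at the smallest score into $16d$ equal parts. Read the
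next symbol of $z$, and keep in $A$ only the experts whose scores lie in the
part it names.
\item Append $\ba$ to $S$.
\end{enumerate}
\item Let $j_t$ be the first expert in $A$. For $s\le t$, let $\bx_s$ be the
vector of $s$-th entries of the current anchors. Put
$\Sigma_t=\lambda I+\sum_{s<t}\bx_s\bx_s^\top$ and
$b_{t,s}=\bx_s^\top\Sigma_t^{-1}\bx_t$, with $b_{t,s}=0$ if $S$ is empty. Output
\[
m_t=\mathrm{clip}_{[-1,1]}\left(\ell_t(j_t)
+\sum_{s<t}b_{t,s}\big(y_s-\ell_s(j_t)\big)\right).
\]
\item Record the label $y_t=m_t+\sigma g_t$.
\end{enumerate}
If $A$ becomes empty, or a symbol of $z$ is needed and none is left, the
estimator outputs $0$ from then on. In step 1(b) all scores do lie in a unit
interval. Indeed, the Cauchy--Schwarz inequality gives
$\inner{\by,\bc}^2\le Q_{t,S}(\by)/Q_{t,S}(\ba)$, which is at most $1$ when
$\by$ is the difference of two good rows.

\begin{theorem}\label{thm:pool}
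If $T\epsilon_d(L)^2\le\lambda$, then no estimator in this pool creates $2d$
anchors, and the pool $(V,H)$-covers every expert, with
\[
V=520\,d\,(\lambda+4h)\qquad\text{and}\qquad H=523\,d\,h~.
\]
\end{theorem}

To see why few anchors are created, consider the matrix of inner products
between the anchors $\ba$ and the test vectors $\bc$. Its diagonal entries equal
$1$. A test vector is nearly orthogonal to the \emph{earlier} anchors because of
the regression, and to the \emph{later} anchors because of the experts we
discard. Either property alone makes the matrix nearly triangular, and a
determinant argument then costs a logarithmic factor. Together they make it
nearly the identity, which cannot be close to rank $d$ unless its size is
$\Ocal(d)$. Each period between changes of $S$ contributes $\Ocal(\lambda)$ to
the squared error. The string $g$ supplies the labels for the regression, since
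the estimator does not know which expert it is following.

Using pools with geometrically decreasing $\lambda$ in \thmref{thm:reduc} gives
our main upper bound.

\begin{theorem}\label{thm:upper}
For all $N$ and $T$ there is a learner whose regret, on every
$L\in[-1,1]^{N\times T}$, is at most
\[
C\min_{d\ge1}\left\{\sqrt{dT\log(2d)}+\epsilon_d(L)\sqrt{dT\log N}\right\}
+C\log N~.
\]
\end{theorem}

Since $\epsilon_1(L)\le1$, the same learner also has the standard guarantee
$\Ocal(\sqrt{T\log N})$ whenever $T\ge n$. In the example from the introduction,
where each expert leaves a rank-$d$ model on $k$ rounds, the bound is of order
$\sqrt{dT\log(2d)}+\sqrt{dk\log N}+\log N$. The learner enumerates exponentially
many estimators, and we do not know whether this rate can be attained in
polynomial time.

\subsection{Related work}

The closest results are those of \cite{hklm16,kl17}, whose adversarial bounds
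assume exact low rank, and that of Cohen and Mannor \cite{cm17}. For entrywise
approximation, the latter obtain regret of order
\[
\epsilon T+(C/\epsilon)^d+\sqrt{(C/\epsilon)^d\,T}
\]
up to logarithmic factors. Barman et al.\ \cite{bgs18} allow Euclidean or sparse
perturbations of each loss vector, using a regularizer built from a subspace
known in advance. Foster et al.\ \cite[Sec.~6.3]{frs17} state a bound of the
form of \eqref{eq:conj}, plus $\Ocal(\log T\log N)$, for a supervised version of
the problem. We do not use that statement, which conflicts with the lower bound
below (see Remark~\ref{rem:conj}).

A factor $\sqrt d$ in front of the approximation error also arises in
misspecified linear bandits \cite{lsw20}. There the features are known and the
feedback is partial, whereas here the feedback is complete and the features are
hidden.

Among our tools, shifting by an estimate, discarding bad arms and anchoring are
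taken from \cite{cs18}. We use none of the Laplacian bounds withdrawn in the
erratum to that paper. Pools are a variant of sequential covers \cite{rst15},
and indexing them by strings of guesses follows \cite{bps09}. The covers in
those two works are built for a known class, whereas ours must work for all
subspaces at once. The count of anchors rests on the principle that a perturbed
identity matrix has high rank \cite{alon09}.

\subsection{Lower bound}

The next theorem shows that neither of the two main terms in \thmref{thm:upper}
can be reduced.

\begin{theorem}\label{thm:lower}
For all $d\ge1$, $\epsilon\ge0$, $N\ge2$ and $T\ge n$,
\begin{align}
R_2(d,\epsilon)&\ge c\,\min\big\{1,\epsilon\sqrt d\big\}\sqrt{nT}~,
\label{eq:low1}\\
R_\infty(d,\epsilon)&\ge
c\,\min\left\{1,\frac{\epsilon\sqrt d}{\log^{3/2}(2n)}\right\}\sqrt{nT}~,
\label{eq:low2}\\
R_\infty(d,0)&\ge c\,\sqrt{T\min\{n,\,d\log(2d)\}}~.\label{eq:low3}
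\end{align}
\end{theorem}

For the first two bounds, the adversary repeatedly halves a set of surviving
experts, much as in the branching experts problem \cite{gcgm13}, and gives the
eliminated experts zero loss. In hindsight the matrix is a staircase. Coarsening
it to $d$ steps changes only a fraction $\Ocal(1/d)$ of each row. For the third
bound, the adversary itself exploits a small effective range. It subtracts the
value on which the survivors roughly agree, and magnifies what is left, so that
each dimension can be reused about $\log d$ times.

Combining \thmref{thm:upper} and \thmref{thm:lower} gives \eqref{eq:rate}. The
condition on $T$ below ensures that $n\le\min\{\sqrt{nT},\sqrt{dT}\}$, so the
additive term in \thmref{thm:upper} is absorbed.

\begin{corollary}\label{cor:minimax}
Let $T\ge\max\{n,n^2/d\}$ and
$r=\sqrt{T\min\{n,\;d\log(2d)+\epsilon^2dn\}}$. Then
\[
c\,r\le R_2(d,\epsilon)\le C\,r
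\qquad\text{and}\qquad
\frac{c\,r}{\log^{3/2}(2n)}\le R_\infty(d,\epsilon)\le C\,r~.
\]
\end{corollary}

\begin{remark}\label{rem:conj}
Take $d=\lceil\sqrt n\rceil$, $\epsilon=d^{-1/2}$ and $T=n^4$. Then
\eqref{eq:conj} is $\Ocal(n^{1/4}\sqrt T)$, even after adding
$\Ocal(\log T\log N)$, while \eqref{eq:low2} is of order
$\sqrt{nT}/\log^{3/2}n$. Each loss vector in our construction is a random sign
times a vector that can be announced before the round. The same gap therefore
occurs in supervised prediction with the linear loss.
\end{remark}

Our results do not identify the exact power of $\log n$ in $R_\infty$. Nor do we
claim that the additive $\log N$ term is tight for horizons shorter than those
in Corollary~\ref{cor:minimax}.

\subsection{Polynomially decaying widths}

Often no dimension is singled out, and the fit improves gradually as factors are
added. The pools in \thmref{thm:reduc} may use different dimensions, which lets
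us exploit the whole sequence of widths.

\begin{theorem}\label{thm:decay}
Let $\alpha>0$, $T\ge n^2$, and
\[
\beta=\begin{cases}1/2&\text{if }\alpha\le1/2\\
1-\alpha&\text{if }1/2<\alpha<1\\
0&\text{if }\alpha\ge1.\end{cases}
\]
The minimax regret over matrices satisfying $\epsilon_d(L)\le d^{-\alpha}$ for
all $d\ge1$ lies between $c\,n^\beta\sqrt T$ and
$C_\alpha\,n^\beta\sqrt T\log^{3/2}(2n)$, where $C_\alpha$ depends only on
$\alpha$.
\end{theorem}

In particular, widths of order $d^{-1/2}$ are compatible with the full
worst-case regret $\sqrt{T\log N}$, and any faster polynomial decay lowers the
power of $\log N$.

\appendix

\section{Proof of \thmref{thm:reduc}}

Regard the experts as a last pool $\Omega_{K+1}=\{1,\dots,N\}$, with
$m_t^i=\ell_t(i)$. For a tuple $\omega=(\omega_1,\dots,\omega_{K+1})$ in
$\Omega_1\times\dots\times\Omega_{K+1}$, put $m_t^{\omega_0}=0$ and
\[
f_{t,k}(\omega)=m_t^{\omega_k}-m_t^{\omega_{k-1}}\in[-2,2]~.
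\]
Then $\sum_{k=1}^{K+1}f_{t,k}(\omega)=\ell_t(\omega_{K+1})$. For a distribution
$q$ over tuples, let $q^k$ be the marginal of the first $k$ coordinates. Let
$\mu$ be the uniform distribution, and define
\[
U_k=2(V_{k-1}+V_k),\qquad
\eta_k=\min\left\{\tfrac14,\sqrt{\bar H_k/U_k}\right\},
\]
\[
F_t(q)=\sum_{k=1}^{K+1}\left(\frac{\KL(q^k\|\mu^k)}{\eta_k}
+\sum_{s\le t}\E_q\big[f_{s,k}+\eta_kf_{s,k}^2\big]\right).
\]
In round $t$ the learner computes the minimizer $q_t$ of $F_{t-1}$, and plays
the law $p_t$ of $\omega_{K+1}$ under $q_t$.

The minimizer has full support. Indeed, when moving from a boundary point
towards $\mu$, the relative entropy with $k=K+1$ has slope $-\infty$, and all
other terms are finite and convex. The derivative of $F_{t-1}$ at $q_t$ along
the simplex therefore vanishes. Since the Bregman divergence of
$q\mapsto\KL(q^k\|\mu^k)$ at $q_t$ is $\KL(q^k\|q_t^k)$, every $q$ satisfies
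\[
F_t(q)-F_{t-1}(q_t)=\sum_{k=1}^{K+1}\left(\frac{\KL(q^k\|q_t^k)}{\eta_k}
+\E_q\big[f_{t,k}+\eta_kf_{t,k}^2\big]\right).
\]
The function $f_{t,k}$ depends only on the first $k$ coordinates. By the
variational formula for relative entropy, and the inequality
$e^{-x-x^2}\le1-x$ for $|x|\le1/2$, the $k$-th summand is at least
\[
-\frac1{\eta_k}\log\E_{q_t}\Big[e^{-\eta_kf_{t,k}-\eta_k^2f_{t,k}^2}\Big]
\ge-\frac1{\eta_k}\log\big(1-\eta_k\E_{q_t}[f_{t,k}]\big)
\ge\E_{q_t}[f_{t,k}]~.
\]
Summing over $k$ gives $\min F_t-\min F_{t-1}\ge\inner{p_t,\bloss_t}$. As
$\min F_0=0$, the learner's total loss is at most $F_T(q)$ for every $q$.

Let $i$ be covered by all the pools, and let $\Omega_k'\subseteq\Omega_k$ index
the estimators whose squared error for $i$ is at most $V_k$. Take $q$ uniform on
$\Omega_1'\times\dots\times\Omega_K'\times\{i\}$. Then
$\KL(q^k\|\mu^k)\le\bar H_k$. On the support of $q$ we have
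$\sum_tf_{t,k}^2\le U_k$, where for $k=1$ we use $\sum_t\ell_t(i)^2\le T=V_0$.
Hence
\[
F_T(q)-\sum_{t=1}^T\ell_t(i)
\le\sum_{k=1}^{K+1}\left(\frac{\bar H_k}{\eta_k}+\eta_kU_k\right)
\le\sum_{k=1}^{K+1}\left(2\sqrt{\bar H_kU_k}+4\bar H_k\right),
\]
which is at most \eqref{eq:reduc}.\qed

\section{Proof of \thmref{thm:pool}}

Let $U$ be a subspace of dimension at most $d$ such that every row of $L$ is
within distance $\sqrt\lambda$ of $U$. We first count the anchors, then analyze
the regression with exact labels, and finally account for the guessed labels.

\begin{lemma}\label{lem:anchors}
For every $z$, fewer than $2d$ anchors are created.
\end{lemma}
\begin{proof}
Suppose that $M=2d$ anchors $\ba_1,\dots,\ba_M$ are created, in this order, with
test vectors $\bc_1,\dots,\bc_M$. Let $t$ and $S$ be the round and the list at
the moment $\ba_k$ is chosen. By the definition of $\bc_k$, we have
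$\inner{\ba_k,\bc_k}=1$ and
\begin{equation}\label{eq:earlier}
\lambda\norm{\bc_k}^2+\sum_{l<k}\inner{\ba_l,\bc_k}^2
=(\bc_k)_{1:t}^\top\,G_{t,S}\,(\bc_k)_{1:t}
=\frac1{Q_{t,S}(\ba_k)}<\frac1{64}~.
\end{equation}
For $l>k$, the two experts defining $\ba_l$ both survived the $k$-th execution
of step 1(b), so
\begin{equation}\label{eq:later}
|\inner{\ba_l,\bc_k}|\le\frac1{16d}~.
\end{equation}
Let $\Gamma$ be the $M\times M$ matrix with $\Gamma_{lk}=\inner{\ba_l,\bc_k}$.
Applying \eqref{eq:earlier} and \eqref{eq:later} to each column,
\[
\norm{I-\Gamma}_F^2\le M\left(\frac1{64}+\frac{2d}{256d^2}\right)
\le\frac{3M}{128}<\frac M{36}~.
\]
Each anchor is a difference of two rows, so $\ba_l=\mathbf u_l+\mathbf e_l$ with
$\mathbf u_l\in U$ and $\norm{\mathbf e_l}\le2\sqrt\lambda$. Accordingly,
$\Gamma=\Gamma'+XY^\top$, where $\Gamma'$ has rank at most $d$, the rows of $X$
are the $\mathbf e_l$, and the rows of $Y$ are the $\bc_k$. By
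\eqref{eq:earlier},
\[
\norm X_F\norm Y_F\le2\sqrt{M\lambda}\cdot\sqrt{\frac M{64\lambda}}=\frac M4~.
\]
Let $\Pi$ be the orthogonal projection of $\reals^M$ onto the orthogonal
complement of the column space of $\Gamma'$. Then $\Pi\Gamma'=0$,
$\tr(\Pi)\ge M-d=M/2$, and $\norm\Pi_F\le\sqrt M$. It follows that
\[
\frac M2\le\tr(\Pi)=\tr\big(\Pi(I-\Gamma)\big)+\tr\big(\Pi XY^\top\big)
\le\frac M6+\frac M4~,
\]
a contradiction.
\end{proof}

Now fix an expert $i$. Choose the symbols of $z$ one at a time, so that $i$
survives every execution of step 1(b), and fill the unused positions
arbitrarily. By \lemref{lem:anchors}, the estimator never gives up. Let $S_t$ be
the list of anchors after step 1 of round $t$. In the notation of step 2 of that
round, define
\[
\rho_t=\bx_t^\top\Sigma_t^{-1}\bx_t~,\qquad
r_t=\ell_t(i)-\ell_t(j_t)-\sum_{s<t}b_{t,s}\big(\ell_s(i)-\ell_s(j_t)\big),
\]
with $\rho_t=0$ if $S_t$ is empty. Step 1 does not read $g$, so none of
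$S_t,j_t,b_{t,s},\rho_t,r_t$ depends on $g$. Also,
\begin{equation}\label{eq:weights}
\sum_{s<t}b_{t,s}^2
=\bx_t^\top\Sigma_t^{-1}(\Sigma_t-\lambda I)\Sigma_t^{-1}\bx_t\le\rho_t~.
\end{equation}
The next lemma adapts the usual analysis of ridge regression
\cite[Ch.~11]{cl06} to a growing list of features.

\begin{lemma}\label{lem:ridge}
We have $\sum_tr_t^2/(1+\rho_t)\le128\,d\lambda$ and
$\sum_t\min\{1,\rho_t\}\le4dh$.
\end{lemma}
\begin{proof}
Divide the rounds into maximal intervals on which $S_t$ is constant. There are
at most $2d$ intervals, and $A$ and $j_t$ are constant on each. Fix one, with
list $S$, and let $\delta=L_i-L_{j_t}$. The standard formula for the value of
ridge regression is
\[
\lambda\,Q_{t,S}(\delta)=\min_\gamma J_t(\gamma),\qquad
J_t(\gamma)=\lambda\norm\gamma^2
+\sum_{s\le t}\big(\delta(s)-\inner{\gamma,\bx_s}\big)^2,
\]
with $Q_{0,S}=0$. The minimizer of $J_{t-1}$ is
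$\hat\gamma=\Sigma_t^{-1}\sum_{s<t}\delta(s)\bx_s$, and
$r_t=\delta(t)-\inner{\hat\gamma,\bx_t}$. Thus
\[
J_t(\hat\gamma+\gamma)=\lambda\,Q_{t-1,S}(\delta)+\gamma^\top\Sigma_t\gamma
+\big(r_t-\inner{\gamma,\bx_t}\big)^2.
\]
Minimizing over $\gamma$ yields
\[
\lambda\big(Q_{t,S}(\delta)-Q_{t-1,S}(\delta)\big)=\frac{r_t^2}{1+\rho_t}~.
\]
In the last round of the interval, step 1 ends with $i,j_t\in A$, so
$Q_{t,S}(\delta)\le64$. The sum over the interval therefore telescopes to at
most $64\lambda$, proving the first claim.

For the second claim, let
\[
D_{t,S}=\det\big(G_{t,S}/\lambda\big)
=\det\Big(I+\frac1\lambda\sum_{s\le t}\bx_s\bx_s^\top\Big),\qquad D_{0,S}=1,
\]
where the $\bx_s$ are formed from $S$. The first expression shows that
$D_{t,S}$ does not decrease when an anchor is added. The second shows that
$D_{t,S_t}=(1+\rho_t)D_{t-1,S_t}$. Each anchor has squared norm at most $4T$, so
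Hadamard's inequality, applied to the second expression, gives
\[
\sum_{t=1}^T\log(1+\rho_t)\le\log D_{T,S_T}\le2d\log(1+4T/\lambda)\le2dh~.
\]
It remains to note that $\min\{1,\rho\}\le2\log(1+\rho)$ for $\rho\ge0$.
\end{proof}

\begin{proof}[Proof of \thmref{thm:pool}]
Keep $i$ and $z$ as above. Since $m_t$ depends on $g$ only through
$g_1,\dots,g_{t-1}$, and $|\ell_t(i)-m_t|\le2\le\sigma$, we can define a law
$\nu$ on $\{-1,1\}^T$ by
\[
\nu(g_t=1\mid g_1,\dots,g_{t-1})
=\frac12\left(1+\frac{\ell_t(i)-m_t}{\sigma}\right).
\]
Under $\nu$, the label errors $\xi_t=y_t-\ell_t(i)$ are martingale differences
with variance at most $\sigma^2$. Before clipping, the estimate in step 2
differs from $\ell_t(i)$ by $-r_t+\sum_{s<t}b_{t,s}\xi_s$. Clipping can only
reduce the error, and leaves it at most $2$. By \eqref{eq:weights},
\[
\E_\nu\big[(\ell_t(i)-m_t)^2\big]\le\min\{4,\;r_t^2+\sigma^2\rho_t\}
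\le\frac{2r_t^2}{1+\rho_t}+\sigma^2\min\{1,\rho_t\}~,
\]
where the last step is checked separately for $\rho_t\le1$ and $\rho_t>1$. Since
$\lambda\le\sigma^2h$, \lemref{lem:ridge} implies
\begin{equation}\label{eq:energy}
\E_\nu\left[\sum_{t=1}^T(\ell_t(i)-m_t)^2\right]
\le256\,d\lambda+4\sigma^2dh\le260\,\sigma^2dh=\frac V2~.
\end{equation}
By Markov's inequality, the set $B$ of strings $g$ with squared error at most
$V$ has $\nu(B)\ge1/2$.

Let $\mu$ be uniform on $\{-1,1\}^T$. A sign with mean $x$ has relative entropy
at most $x^2$ with respect to a fair sign. The chain rule and \eqref{eq:energy}
therefore give $\KL(\nu\|\mu)\le260\,dh$. By data processing,
$\KL(\nu\|\mu)\ge\nu(B)\log(1/\mu(B))-\log2$, and hence
\[
\log\frac1{\mu(B)}\le520\,dh+2\log2\le521\,dh~.
\]
Finally, our string $z$ is one of $(16d)^{2d}\le e^{2dh}$ possibilities. So a
fraction at least $e^{-523dh}$ of the pairs $(z,g)$ has squared error at most
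$V$.
\end{proof}

\section{Proof of \thmref{thm:upper}}

\subsection{Known parameters}

Suppose first that we are given $d$ and $\epsilon\ge\epsilon_d(L)$. Let
$D=d\log(2d)$ and $\zeta=\epsilon^2d+D/n$. Let $K\ge0$ be the largest integer
with $4^{-K}\ge\zeta$, or $K=0$ if there is none. In both cases $4^{-K}<4\zeta$.
If $K\ge1$ then $4^KD\le D/\zeta\le n$, so in all cases
\begin{equation}\label{eq:K}
K^3D\le Cn~.
\end{equation}
For $k=1,\dots,K$, let $\Omega_k$ be the pool of \thmref{thm:pool} with
dimension $d$ and $\lambda_k=4^{-k}T/d$. The theorem applies because
$\lambda_k\ge\zeta T/d\ge\epsilon^2T$. The corresponding value of $h$ is
$\log(16d(1+4^{k+1}d))\le Ck\log(2d)$. Every expert is thus covered, with
\[
\bar H_k\le Ck^2D\qquad\text{and}\qquad V_k\le C\big(4^{-k}T+kD\big).
\]
The bound on $V_k$ also holds for $k=0$. By \eqref{eq:K}, the terms with
$k\le K$ in \eqref{eq:reduc} sum to at most
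\[
C\sum_{k=1}^K\left(k\,2^{-k}\sqrt{DT}+k^2D\right)\le C\big(\sqrt{DT}+n\big).
\]
For the last term, we have $\bar H_{K+1}\le Cn$ and $V_K\le C(\zeta T+n)$, so it
is at most $C(\sqrt{\zeta nT}+n)$. Substituting the value of $\zeta$, the regret
is at most
\begin{equation}\label{eq:known}
C\left(\sqrt{DT}+\epsilon\sqrt{dnT}+n\right).
\end{equation}

\subsection{Unknown parameters}

For each $e=(d,j)$ with $1\le d\le T$ and $0\le j\le n$, run a copy of the above
learner with parameters $d$ and $\epsilon=2^j/\sqrt n$. We combine the copies
using the algorithm of \cite{gsv14}, whose analysis we recall. Let
\[
\pi_e=2^{-d-j-1},\qquad
\eta_e=\min\left\{\tfrac14,\sqrt{\log(1/\pi_e)/T}\right\},\qquad
w_{1,e}=\pi_e~.
\]
In round $t$, mix the copies in proportion to $\eta_ew_{t,e}$. Let
$x_{t,e}\in[-2,2]$ be the loss of the mixture minus that of copy $e$, and set
$w_{t+1,e}=w_{t,e}(1+\eta_ex_{t,e})$. The total weight never changes, and is
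initially at most $1$. Using $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, we obtain
$\sum_tx_{t,e}\le\log(1/\pi_e)/\eta_e+4\eta_eT$. Together with the trivial bound
$2T$, used when $\eta_e=1/4$, this gives
\[
\sum_{t=1}^Tx_{t,e}\le8\sqrt{T\log(1/\pi_e)}\le C\,2^j\sqrt{dT}~.
\]
Given $L$ and $d\le T$, take the smallest $j\ge0$ with
$2^j/\sqrt n\ge\epsilon_d(L)$. Then $j\le n$ and
$2^j\le1+2\epsilon_d(L)\sqrt n$. By \eqref{eq:known}, the mixture has regret at
most $C(\sqrt{DT}+2^j\sqrt{dT}+n)$, which is the required bound. For $d>T$, the
bound follows from the regret being at most $2T$.\qed

\section{Proof of \thmref{thm:lower}}

All three bounds use the following version of the block argument of
\cite{bps09}. We index experts by $u\in\{-1,1\}^k$, with $1\le k\le n$, and
duplicate rows to reach $N$ experts. Duplication does not affect ranks or
approximation errors.

\begin{lemma}\label{lem:game}
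Let $k\le T$ and $a\ge0$. Suppose that for each $b=1,\dots,k$ and
$w\in\{-1,1\}^{b-1}$, we have a vector $\bv_w$ indexed by the experts, with
entries in $[-1,1]$, and a number $\theta_w$, such that
\[
u_b\big(\bv_w(u)-\theta_w\big)\ge a\qquad\text{for every $u$ extending $w$.}
\]
Form $k$ consecutive blocks of $\tau=\lfloor T/k\rfloor$ rounds. For every
learner, there exist $w\in\{-1,1\}^k$ and signs $\chi_t$ such that the losses
$\bloss_t=\chi_t\bv_{w_{1:b-1}}$ in block $b$, and $\bloss_t=0$ after the last
block, force regret at least $a\sqrt{kT}/3$.
\end{lemma}
\begin{proof}
Draw the $\chi_t$ independently and uniformly. Let $Z_b$ be their sum over block
$b$, and set $w_b=1$ if $Z_b\le0$ and $w_b=-1$ otherwise. The vector used in a
block is determined by the earlier blocks, so the learner's expected loss is
zero. The loss of expert $w$ in block $b$ is at most
$Z_b\theta_{w_{1:b-1}}-a|Z_b|$, and the first term has mean zero. By H\"older's
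inequality, $\E|Z_b|\ge(\E Z_b^2)^{3/2}/(\E Z_b^4)^{1/2}\ge\sqrt{\tau/3}$. Since
$\tau\ge T/(2k)$, the expected regret is at least $a\sqrt{kT/6}$, and some
realization of the signs attains this.
\end{proof}

\subsection{Mean-square approximation}\label{app:stair}

Take $k=n$, $a\in[0,1]$ and $\theta_w=0$. For $w$ of length $b-1$, let
$\bv_w(u)=a\,u_b$ if $u$ extends $w$, and $\bv_w(u)=0$ otherwise.
\lemref{lem:game} gives a path $w$ and a matrix $L$ with regret at least
$a\sqrt{nT}/3$.

Let $\phi_b\in\reals^T$ have entries $a\,w_b\chi_t$ on block $b$ and zeros
elsewhere, and let $\phi_{n+1}=0$. These vectors are orthogonal, with
$\norm{\phi_b}^2\le a^2T/n$. If $s$ is the first position where $u$ differs from
$w$, with $s=n+1$ when $u=w$, then
\begin{equation}\label{eq:stair}
L_u=\phi_1+\dots+\phi_{s-1}-\phi_s~.
\end{equation}
For $d<n$, put $q=\lceil n/d\rceil\le2n/d$. Consider the sums
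$\phi_1+\dots+\phi_b$ for the positive multiples $b\le n$ of $q$. There are at
most $d$ such sums. Each row differs from one of them, or from zero, by a signed
sum of at most $q$ distinct vectors $\phi_b$. Therefore
\begin{equation}\label{eq:widths}
\epsilon_d(L)\le a\sqrt{2/d}\quad\text{for all }d<n,
\qquad\epsilon_d(L)=0\quad\text{for all }d\ge n~.
\end{equation}
Choosing $a=\min\{1,\epsilon\sqrt{d/2}\}$ proves \eqref{eq:low1}.

\subsection{Entrywise approximation}

We use the same losses. Let $Y$ be the $(n+1)\times n$ matrix with
$Y_{sb}=\mathbf 1_{b<s}-\mathbf 1_{b=s}$. By \eqref{eq:stair}, $L$ is obtained
from $aY$ by repeating rows and columns, changing the signs of columns, and
adding zero columns. It is thus enough to approximate $Y$, which we do by random
projection as in \cite{alsv13}.

Let $\kappa=\lceil\log_2n\rceil+1$, and index coordinates by the dyadic
subintervals of $\{1,\dots,2^{\kappa-1}\}$. Let $\by_b$ be the indicator of the
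$\kappa$ intervals containing $b$. Partition $\{1,\dots,s-1\}$ into at most
$\kappa$ dyadic intervals. Let $\bx_s$ equal $1$ on these intervals, $-1$ on the
singleton $\{s\}$ if $s\le n$, and $0$ elsewhere. Then
$Y_{sb}=\inner{\bx_s,\by_b}$ and $\norm{\bx_s}\norm{\by_b}\le\kappa+1$.

Let $G$ have $d$ rows and independent $\mathcal N(0,1/d)$ entries. For
$\delta\in(0,1)$, a chi-squared variable with $d$ degrees of freedom deviates
from $d$ by more than $\delta d$ with probability at most $2e^{-d\delta^2/8}$.
By polarization, any fixed $\bx,\by$ satisfy
\[
|\inner{G\bx,G\by}-\inner{\bx,\by}|\le\delta\norm\bx\norm\by
\]
except with probability $4e^{-d\delta^2/8}$. Put
$\delta=\sqrt{8\log(5n(n+1))/d}$. If $\delta<1$, a union bound gives a matrix of
rank at most $d$ within $(\kappa+1)\delta$ of $Y$ in every entry. If
$\delta\ge1$, the zero matrix has this property. Since
$(\kappa+1)\delta\le C\log^{3/2}(2n)/\sqrt d$, choosing
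$a=\min\{1,\epsilon/((\kappa+1)\delta)\}$ proves \eqref{eq:low2}.

\subsection{The term that does not depend on $\epsilon$}

For $d<128$, the construction of Appendix~\ref{app:stair} with a single block
and $a=1$ has rank one and regret at least $\sqrt T/3$, which suffices.
Otherwise, let $J\ge1$ be the largest integer with $2\cdot64^J\le d$. Set
$m=64^J$ and $P=Jm$, so that $P\ge c\,d\log(2d)$.

\paragraph{Words.}
Let $W$ be a $64\times64$ Hadamard matrix. Its entries are $\pm1$, and
$|\det(W/2)|=4^{64}$. Take the complete $64$-ary tree with $m$ leaves, and order
its nodes in post-order. The nodes of any subtree are then consecutive, starting
at its leftmost leaf and ending at its root.

For $x\in[-1/2,1/2)^m$, we attach vectors $s_\nu(x),c_\nu(x),r_\nu(x)$ of length
$64^l$ to each node $\nu$ of height $l$. At leaf $j$, let $s_j=x(j)$. At a node
with children $\nu_1,\dots,\nu_{64}$, let
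\[
s_\nu=\tfrac12(W\otimes I)\,(r_{\nu_1},\dots,r_{\nu_{64}})~.
\]
At every node, let $c_\nu=\lfloor s_\nu+1/2\rfloor$ coordinatewise, and
$r_\nu=s_\nu-c_\nu$. The entries of $r_\nu$ lie in $[-1/2,1/2)$. Hence those of
$c_\nu$ are integers in $[-16,16]$, and $c_\nu=0$ at the leaves.

The \emph{word} of $x$ lists the entries of $c_\nu(x)$ over the internal nodes,
in order. It has length $P$, over an alphabet of $33$ symbols. On the set of
points with a given word, $x\mapsto r_{\mathrm{root}}(x)$ agrees with a
composition of $J$ affine maps, each with determinant $\pm4^m$. The image lies
in a unit cube, so the set has volume at most $4^{-P}$. At least $4^P$ different
words therefore occur.

\paragraph{Splitting the words.}
Call a set of words $0$-splittable if it is nonempty. Call it $k$-splittable if
there are a prefix $\pi$ and symbols $c^+\ge c^-+2$, such that its words
beginning with $(\pi,c^+)$ and its words beginning with $(\pi,c^-)$ both form
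$(k-1)$-splittable sets.

We claim that for $k\ge1$, a set of words of length $p$ that is not
$k$-splittable has at most $3^p33^{k-1}$ elements. This is clear for $p=0$. For
$p\ge1$, group the words by their first symbol. No group is $k$-splittable. At
most two groups are $(k-1)$-splittable, since among three distinct integers two
differ by at least $2$. The remaining groups are empty if $k=1$. By induction on
$p$, the size of the set is at most
\[
2\cdot3^{p-1}33^{k-1}+33\cdot3^{p-1}33^{k-2}=3^p33^{k-1},
\]
as claimed. Since $33^{1/13}<4/3$, the set of words that occur is $k$-splittable
for $k=\min\{n,\lfloor P/13\rfloor\}$.

Unfolding the definition gives, for each sign sequence $w$ of length less than
$k$, a prefix $\pi_w$ and symbols $c_w^+\ge c_w^-+2$. It also gives a point
$x_u$ for each $u\in\{-1,1\}^k$, such that for every $b$ and $w=u_{1:b-1}$, the
word of $x_u$ begins with $(\pi_w,c_w^{u_b})$.

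\paragraph{Loss vectors.}
Fix a point $x^*$, and say that expert $u$ \emph{agrees} at $\nu$ if
$c_\nu(x_u)=c_\nu(x^*)$. Let $A_\nu$ be the set of experts that agree at all
nodes preceding the subtree of $\nu$. This set equals $A_j$, where $j$ is the
leftmost leaf of that subtree. We repeat the recursion, this time subtracting
the symbols of $x^*$:
\begin{gather*}
\hat s_j(u)=x_u(j)\,\mathbf 1_{u\in A_j}~,\qquad
\hat r_\nu(u)=\hat s_\nu(u)-c_\nu(x^*)\,\mathbf 1_{u\in A_\nu}~,\\
\hat s_\nu(u)=\tfrac12(W\otimes I)\,
\big(\hat r_{\nu_1}(u),\dots,\hat r_{\nu_{64}}(u)\big).
\end{gather*}
The following properties are immediate by induction on the height.
\begin{enumerate}
\item[(i)] As a function of $u$, each entry of $\hat s_\nu$ lies in the span of
the $2m$ functions $x_u(j)\mathbf 1_{u\in A_j}$ and $\mathbf 1_{u\in A_j}$. It
depends on $x^*$ only through the symbols at nodes preceding $\nu$.
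\item[(ii)] If $u\notin A_\nu$, then $\hat s_\nu(u)=\hat r_\nu(u)=0$.
\item[(iii)] If $u$ agrees at all nodes preceding $\nu$, then
$\hat s_\nu(u)=s_\nu(x_u)$. If it also agrees at $\nu$, then
$\hat r_\nu(u)=r_\nu(x_u)$.
\end{enumerate}
Moreover, $\norm{\hat s_\nu(u)}_\infty\le48$ and
$\norm{\hat r_\nu(u)}_\infty\le64$ for all $u$ and $\nu$. This is clear at the
leaves. At an internal node, the first disagreement of $u$ lies in the subtree
of at most one child. For each other child, (ii) or (iii) bounds the entries of
$\hat r$ by $1/2$. By induction,
$\norm{\hat s_\nu(u)}_\infty\le\frac12(64+63/2)\le48$, and so
$\norm{\hat r_\nu(u)}_\infty\le48+16$.

Given $w$ of length $b-1<k$, take any $x^*$ whose word begins with $\pi_w$. The
position following $\pi_w$ corresponds to an entry of some node $\nu$. Let
$\bv_w(u)$ be that entry of $\hat s_\nu(u)/48$. It lies in $[-1,1]$, and by (i)
it does not depend on the choice of $x^*$. If $u$ extends $w$, then (iii) shows
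that $48\,\bv_w(u)$ is within $1/2$ of $c_w^{u_b}$. So \lemref{lem:game} applies
with $\theta_w=(c_w^++c_w^-)/96$ and $a=1/96$.

For the path $w\in\{-1,1\}^k$ produced by the lemma, all the vectors
$\bv_{w_{1:b-1}}$ can be computed with the single point $x^*=x_w$. By (i), the
loss matrix has rank at most $2m\le d$. The regret is at least $\sqrt{kT}/288$,
which proves \eqref{eq:low3}.\qed

\section{Proof of \thmref{thm:decay}}

For the lower bound, use the construction of Appendix~\ref{app:stair} with
$a=\min\{1,n^{1/2-\alpha}\}/\sqrt2$. By \eqref{eq:widths}, we have
$\epsilon_d(L)\le d^{-\alpha}$ for all $d$. The regret is at least
$a\sqrt{nT}/3$, which is the claim for $\alpha\le1$. For $\alpha>1$, the
construction with a single block and $a=1$ has all widths equal to zero, and
regret at least $\sqrt T/3$.

For the upper bound with $\alpha\le1/2$, apply \thmref{thm:reduc} with $K=0$.
For $\alpha>1/2$, let $K=\lfloor\log_2n\rfloor$, and let $\Omega_k$ be the pool
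of \thmref{thm:pool} with dimension $2^k$ and $\lambda_k=2^{-2\alpha k}T$. Its
value of $h$ is at most $C_\alpha k$. Since $\log N\le2^{K+2}$, we have
\[
\bar H_k\le C_\alpha\,k2^k\quad(1\le k\le K+1),\qquad
V_k\le C_\alpha\big(2^{(1-2\alpha)k}T+k2^k\big)\quad(0\le k\le K+1).
\]
Therefore \eqref{eq:reduc} is at most
\[
C_\alpha\sum_{k=1}^{K+1}\left(2^{(1-\alpha)k}\sqrt{kT}+k2^k\right)
\le C_\alpha\left(n^\beta\sqrt T\log^{3/2}(2n)+n\log(2n)\right),
\]
and the last term is absorbed because $n\le\sqrt T$.\qed

\end{document}
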